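# The Complexity of Convex-Concave Min-Max Stackelberg Games with Many Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A min-max Stackelberg game is convex-concave if each player, anticipating optimal play, faces a convex optimization problem. Goktas and Greenwald proposed this as the condition under which two-move zero-sum games with dependent action sets are tractable. We determine what it yields for an arbitrary number of moves, when the objective is quadratic and the constraints are affine. Solving such games is complete for the promise version of unambiguous alternating polynomial time (UAP). It is NP-hard under randomized reductions, even to constant accuracy, yet it is not PSPACE-hard unless PSPACE = UAP. The upper bound rests on a critical value theorem, which takes the place of an envelope theorem and shows that equilibria have polynomial bit length. For strictly convex-concave games, we also measure the cost of dependence: they are UEOPL-complete when the action sets are fixed boxes, and remain complete for promise UAP when the action sets are coupled.

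## 1 Introduction

Many problems in machine learning, robust control, and economics are zero-sum games in which one player's choice restricts the other's options. Goktas and Greenwald (2021) model them as **min-max Stackelberg games**, $\min_{x\in X}\max_{y\in Y:\,g(x,y)\ge0}f(x,y)$. These games are NP-hard in general (Tsaknakis et al., 2021). The criterion for tractability that Goktas and Greenwald propose concerns the problem each player actually faces. A game is **convex-concave** if the follower's problem is concave and the leader's *value function* is convex.

With independent action sets and a convex-concave objective, two moves is the general case, because the minimax theorem lets us merge all the moves of each player. With dependent action sets the minimax theorem fails, and moves cannot be merged. The criterion, however, makes sense for any number of moves: after every history, the continuation value should be convex in the minimizer's next action and concave in the maximizer's. Its strict form is the classical solvability condition for linear-quadratic dynamic games (Başar and Bernhard, 1995), which a Riccati recursion solves when there are no constraints.

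In this paper, we ask how hard a constrained game is when every decision in it is convex. One might hope to differentiate the value functions by an envelope theorem, and so recognize an equilibrium from multipliers along a single play. Dependent action sets prevent this.

**Example 1.** Consider
$$\min_{x\in[-1,1]}\ \max_{y\in[|x|,2]}\ \min_{z\in[|x|,2]}\ (x-\tfrac12)^2-(y+y^2)+(z+z^2).$$
Both later moves equal $|x|$, so the first player minimizes $(x-\frac12)^2$, and every decision is strictly convex or strictly concave. The Lagrangian is $f+\lambda_1(y-x)+\lambda_2(y+x)-\mu_1(z-x)-\mu_2(z+x)$. At the play $(0,0,0)$, the multipliers $\lambda=(0,1)$ and $\mu=(\frac12,\frac12)$ are optimal for the later moves and make the whole gradient vanish. Yet $x=0$ is not optimal. Two kinks cancel in the value function, and the multipliers do not detect this.

The same happens with two moves. For $\max\{x/2+xy_1-y_2: |y_1|\le1,\ |x|\le y_2\le2\}$, the value function is $x/2$, but $0$ is a Lagrangian gradient at $x=0$. The set in Goktas and Greenwald's subdifferential envelope theorem can thus be larger than the subdifferential, and we do not use that theorem.

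**Example 2.** Let $\chi_0,\chi_1\in\{0,1\}$ be the outcomes of two subgames. A minimizer who selects a subgame by the sign of $u\in[-1,1]$, and pays a fee, faces
$$\tfrac12|u|-\chi_0\max\{-u,0\}-\chi_1\max\{u,0\}.$$
The minimum is $-\frac12(\chi_0\vee\chi_1)$, and the function is convex exactly when $\chi_0+\chi_1\le1$. So a convex decision can compute a disjunction, provided that at most one alternative is true.

Our main theorem says that Example 2 accounts for the entire computational power of convex decisions.

### 1.1 Contributions

We first prove that the value of a convex-concave game is a critical value of the objective on a face of the polytope of plays (Theorem 1). For quadratic objectives, it follows that the value and an equilibrium have polynomial bit length, however many moves there are (Proposition 2).

We then prove our main result: deciding the value is complete for prUAP, the promise version of unambiguous alternating polynomial time (Theorem 4). We also show that NP-hardness persists at constant accuracy with small integer data, and that no efficiently checkable optimality condition exists unless the polynomial hierarchy collapses (Theorem 5).

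Finally, we show that strictly convex-concave games on fixed boxes are complete for the total search class UEOPL (Theorem 8). Table 1 summarizes the results.

**Table 1.** Convex-concave games with a quadratic objective and affine constraints.

| Properties of the game | Complexity | Result |
|---|---|---|
| fixed number of moves $T$ | polynomial; exponent $\Omega(T)$ under randomized ETH | Cor. 3, Thm. 5 |
| strict, independent boxes | PromiseUEOPL-complete | Thm. 8 |
| strict, dependent action sets | prUAP-complete | Thm. 4 |
| not necessarily strict, dependent or independent | prUAP-complete | Thm. 4 |
| with chance moves | PSPACE-hard | Prop. 6 |

### 1.2 Related Work

First-order methods for two-move games are studied by Goktas and Greenwald (2021, 2022). Goktas et al. (2024) treat Markov games, but assume convexity in the parameters of an entire policy, which again gives two moves. Without convexity of the value functions, $k$-level linear programming is $\Sigma^p_{k-1}$-complete (Jeroslow, 1985; Sugishita and Carvalho, 2026). We know of no earlier classification under move-by-move convexity.

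UAP was introduced by Niedermeier and Rossmanith (1998), who placed it in the counting class SPP. Aida et al. (2004) characterized it by Boolean games in which winning moves are unique, and Crâșmaru et al. (2004) showed that it contains Graph Isomorphism.

UEOPL is due to Fearnley et al. (2020). Their complete problem, One-Permutation Discrete Contraction, is a discrete relative of our strict games, and we follow their recursive halving of a line. Fearnley et al. (2024) proved that finding a KKT point of a box-constrained quadratic program is CLS-complete. We use a variant of their simulation of circuits by geometrically weighted penalties. Our additional task is to keep every subgame convex.

Several other tools are borrowed. Theorem 1 adapts the deformation arguments of critical point theory (Rabinowitz, 1986). Our upper bound uses symbolic perturbation (Edelsbrunner and Mücke, 1990) and a left-minus-right count modeled on Hadwiger's (1955) construction of the Euler characteristic. Lemma 10 builds on the representation of a ReLU network by two linear programs (Hertrich and Loho, 2024). Turning a recursion into a verifiable line is as in Harsha et al. (2023).

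## 2 Preliminaries

**Notation.** Norms are Euclidean unless marked otherwise. We write $\Pi_K$ for projection onto $K$, $\operatorname{clip}$ for $\Pi_{[0,1]}$, and $x_{\le k}$ for the first $k$ entries of $x$. Scalar operations act on vectors componentwise. The **height** of a tuple of rationals is the least $H$ such that, over a common denominator, the denominator and all numerators are at most $H$ in absolute value. The height of a polynomial is that of its coefficients.

**Complexity Classes.** An alternating Turing machine is **unambiguous** on an input if, in its computation tree, no existential node has two accepting children and no universal node has two rejecting children. The class **prUAP** consists of the promise problems decided by polynomial-time alternating machines that are unambiguous on all promised inputs.

An instance of **Line** consists of Boolean circuits $S(s,i)$ and $W(s,i)$, for states $s\in\{0,1\}^n$ and times $0\le i<2^d$. State $s$ is **valid** at time $i$ if $W(s,i)=1$, and $0^n$ is valid at time $0$. The task is to find one of the following:

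- a state valid at time $2^d-1$;
- a **collision**, i.e., two distinct states valid at the same time;
- a **break**, i.e., a state $s$ valid at a time $i<2^d-1$ with $S(s,i)$ invalid at time $i+1$.

The promise version has no collisions or breaks. Line is in UEOPL, and its promise version is in PromiseUEOPL (Fearnley et al., 2020, Section 3.1). Both are complete, even for instances without breaks. Indeed, given an instance of UniqueEOPL, let each vertex be valid from its own potential until just before that of its successor. Let a vertex where the line ends, or where the potential fails to increase, be its own successor and stay valid forever.

The randomized exponential time hypothesis (**ETH**) says that, for some $\delta>0$, no randomized algorithm solves 3SAT on $n$ variables in time $O(2^{\delta n})$.

### 2.1 Min-Max Stackelberg Games with Many Moves

A game has $T$ moves, each owned by the minimizer or the maximizer. After a **history** $h=(x_1,\dots,x_{t-1})$ of legal moves, the owner of move $t$ chooses a vector $x_t\in C_t(h)=\{a:g_t(h,a)\ge0\}$. A history of length $T$ is a **play**. The **value functions** are $V_T=f$ and
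$$V_{t-1}(h)=\operatorname*{opt}_{a\in C_t(h)}V_t(h,a),$$
where opt is min or max according to the owner. The **value** is $V_0$. A **Stackelberg equilibrium** is a play in which every move attains this optimum. Owners need not alternate, although dummy moves can make them do so.

The game is **(strictly) convex-concave** if, for every history $h$, the function $V_t(h,\cdot)$ is (strictly) convex on $C_t(h)$ when the minimizer moves, and (strictly) concave when the maximizer moves. For $T=2$ this is the definition of Goktas and Greenwald. In a **box game**, every $C_t$ is a fixed unit cube.

## 3 Assumptions and Structure

**Assumption 1.**

1. Each $g_t$ is affine with rational coefficients, and includes upper and lower bounds on $x_t$.
2. (Slater's condition) For every history $h$, there is an $a$ with $g_t(h,a)>0$.
3. The objective $f$ is a rational polynomial of degree at most two.

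We write $L$ for the encoding length of the game. Equilibria exist by Berge's maximum theorem. The proofs of all results are in the appendices.

Stationarity does not imply optimality, as Example 1 shows. Nor need an optimal play be stationary, as the play $(0,\frac12)$ of $\min_x\max_y xy$ on $[-1,1]^2$ shows. Nevertheless, the *value* is always attained at a point that is stationary on its face.

**Theorem 1 (Critical Value Theorem).** *Consider a convex-concave game that satisfies Parts 1 and 2 of Assumption 1 and whose objective has a Lipschitz gradient. Every history $h$ of length $t$ extends to a play $x$ such that $f(x)=V_t(h)$, and $\nabla f(x)\cdot(y-x)=0$ whenever $y$ and $2x-y$ are both plays extending $h$.*

A direct analysis of backward induction lets bit lengths double at every move. Theorem 1 rules this out.

**Proposition 2.** *In a convex-concave game satisfying Assumption 1, each $V_t$ is piecewise quadratic over an arrangement of hyperplanes. The quadratics, the hyperplanes, the value, and some Stackelberg equilibrium all have height $2^{\mathrm{poly}(L)}$, for a polynomial that does not depend on $T$.*

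**Corollary 3.** *For every fixed $T$, the value of such a game can be computed exactly in polynomial time.*

## 4 Convexity as Unambiguous Alternation

Let **Value** be the following promise problem: given a convex-concave game satisfying Assumption 1 and a rational $\theta$, decide whether $V_0>\theta$.

**Theorem 4.** *Value is prUAP-complete under polynomial-time many-one reductions. It remains complete under each of the following restrictions separately:*

1. *The game is strictly convex-concave, and $f$ is a convex function of the minimizer's variables minus a convex function of the maximizer's.*
2. *The objective is affine.*
3. *The game is a box game.*

Thus Graph Isomorphism reduces to Value, while Value is not PSPACE-hard unless $\mathrm{PSPACE}=\mathrm{UAP}=\mathrm{SPP}$. In case 1, the players interact only through the constraints, and with independent action sets the game would split into two convex programs.

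The idea of the upper bound is as follows. To verify that a move $a$ is optimal, one would ordinarily solve the subgames just to its left and just to its right. By convexity, a function that is still decreasing to the right of $a$ is also decreasing to its left. So at most one of the two checks can fail, and the branching is unambiguous. Proposition 2 lets us carry this out exactly, with numbers of polynomial length.

Goktas and Greenwald measure efficiency by polynomial dependence on $1/\varepsilon$. That, too, is impossible with many moves.

**Theorem 5.** *Consider instances of Value whose data are integers written in unary and whose value is $0$ or $-1$.*

1. *No randomized polynomial-time algorithm solves them, unless $\mathrm{NP}=\mathrm{RP}$.*
2. *Under the randomized ETH, there is a $c>0$ such that, for every sufficiently large $T$, no algorithm solves the $T$-move instances in time $O(L^{cT})$.*
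3. *There is no system of polynomial-size, polynomial-time checkable certificates for value $0$ that is sound and complete on these instances, unless the polynomial hierarchy collapses.*

Part 3 shows that no better choice of multipliers can repair Example 1 in general.

The upper bound of Theorem 4 relies on play being deterministic. Suppose we also allow **chance moves**, which append a fair random bit to the history and at which values are averaged.

**Proposition 6.** *With chance moves, Value is PSPACE-hard, even for affine objectives.*

## 5 Independent Action Sets

In a box game with $N$ coordinates, let $\varsigma_i=1$ for the minimizer's coordinates and $\varsigma_i=-1$ for the maximizer's. A play $x$ is **stationary after $k$** if $x_i=\operatorname{clip}(x_i-\varsigma_i\partial_if(x))$ for all $i>k$. For strict games on boxes, an envelope theorem does hold.

**Lemma 7.** *In a box game, suppose every decision after move $t$ is strictly convex or strictly concave, according to its owner. Then each history $h$ of length $t$ has exactly one extension $x$ that is stationary in the later moves, namely the optimal one. Moreover, $V_t$ is continuously differentiable, with $\nabla V_t(h)=\nabla_hf(x)$.*

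A **violation** is a pair of distinct plays that, for some $k$, agree in their first $k$ coordinates and are both stationary after $k$. By Lemma 7, applied with moves split into coordinates, strictly convex-concave box games have no violations.

**Theorem 8.** *Given a box game with a quadratic objective, finding either a play that is stationary after $0$ or a violation is UEOPL-complete. Computing the Stackelberg equilibrium of a strictly convex-concave box game with a quadratic objective is PromiseUEOPL-complete.*

Strict games with independent action sets therefore have short certificates, although their equilibria are as hard to find as any solution in PromiseUEOPL. Coupling the action sets raises the complexity to prUAP.

## 6 Conclusion

We have classified sequential zero-sum quadratic games in which every decision is convex. Convexity turns alternation into unambiguous alternation, and strictness together with independent boxes turns it into following a unique line.

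Two questions remain open. Our upper bounds use exact rational structure, and we do not know whether they extend to approximate equilibria with general smooth objectives and constraints. Also, the reduction behind Theorem 8 uses exponentially large coefficients, so strict box games might still be solvable in time polynomial in $T$, the dimension, the magnitude of the coefficients, and $1/\varepsilon$.

## A Omitted Proofs (Section 3)

Let $P=\{x\in\mathbb R^N:Ax\le b\}$ be the polytope of plays, and let $P_k$ be its projection onto the first $k$ coordinates. By Slater's condition, $P$ is full-dimensional and every history extends to a play. We may therefore let the owner of each move choose its coordinates one at a time. After $h\in P_{k-1}$, the coordinate $x_k$ ranges over
$$C_k(h)=\{a:(h,a)\in P_k\}=[l_k(h),r_k(h)].$$
Here $l_k$ is a maximum and $r_k$ a minimum of finitely many affine functions. Splitting moves does not change values. The game stays convex-concave, because partial minimization preserves convexity.

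In the next two proofs and in Appendix B.1, $V_k$ denotes the value after $k$ coordinates. It is continuous on $P_k$ by Berge's theorem.

**Proof of Theorem 1.** We prove the claim for every $h\in P_k$. Replacing $P$ by its slice at $h$, we may assume that $h$ is empty. This proof does not use full dimension.

Let $K(x)=P\cap(2x-P)$. This polytope contains $x$ and is symmetric about it. Only the right-hand sides of its inequalities depend on $x$, so it varies continuously with $x\in P$, by Hoffman's error bound. Let $\ell>0$ be a Lipschitz constant of $\nabla f$. The map $\phi(x)=\Pi_{K(x)}(x-\nabla f(x)/\ell)$ is continuous, and the usual descent inequality gives
$$f(\phi(x))\le f(x)-\tfrac\ell2\|\phi(x)-x\|^2.\tag{1}$$

Fix $\eta>0$. Let $\sigma_k(h)$ minimize $V_k(h,a)+\eta a^2$, or maximize $V_k(h,a)-\eta a^2$, over $C_k(h)$, according to the owner. The optimizer is unique, so $\sigma_k$ is continuous. A player who follows $\sigma$ secures $V_0$ up to $O(\eta)$ against any opponent.

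Define a continuous map $\Phi:P\to P$ one coordinate at a time, writing $y=\phi(x)$:
$$\Phi(x)_k=\begin{cases}\sigma_k(\Phi(x)_{<k})&\text{if the minimizer owns }k,\\ \Pi_{C_k(\Phi(x)_{<k})}\big(x_k+\sigma_k(y_{<k})-y_k\big)&\text{if the maximizer owns }k.\end{cases}$$
By Brouwer's theorem, $\Phi$ has a fixed point $x$. The minimizer follows $\sigma$ in $x$.

We claim that the maximizer follows $\sigma$ in $y$. Suppose $\sigma_k(y_{<k})>y_k$ at one of the maximizer's coordinates. The fixed point equation then forces $x_k=r_k(x_{<k})$. The function $w\mapsto r_k(w_{<k})-w_k$ is concave and nonnegative on $P$, and it vanishes at $x$, which is the midpoint of the plays $y$ and $2x-y$. Hence it vanishes at $y$. So $y_k=r_k(y_{<k})\ge\sigma_k(y_{<k})$, a contradiction. The case $\sigma_k(y_{<k})<y_k$ is symmetric.

Thus $f(x)\le V_0+O(\eta)$ and $f(\phi(x))\ge V_0-O(\eta)$. As $\eta\to0$, compactness yields a play with $f(x)\le V_0\le f(\phi(x))$. By (1), $\phi(x)=x$ and $f(x)=V_0$. Therefore $\nabla f(x)\cdot(y-x)\ge0$ for all $y\in K(x)$, and the symmetry of $K(x)$ gives equality. ∎

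We prove Proposition 2 together with the form of it needed later.

**Lemma 9.** *There is a $\Lambda=2^{\mathrm{poly}(L)}$ with the following property. For each $k$, there are finite sets $\mathcal Q_k$ of quadratics on $\mathbb R^k$ and $\mathcal A_k$ of affine functions on $\mathbb R^{k-1}$, all of height at most $\Lambda$, such that $V_k$ agrees at each point with a member of $\mathcal Q_k$. For $h\in P_{k-1}$, call the numbers $\alpha(h)$, $\alpha\in\mathcal A_k$, the* **breakpoints**. *The endpoints of $C_k(h)$ and the smallest optimal move are breakpoints. On each closed interval between consecutive breakpoints in $C_k(h)$, we have $V_k(h,\cdot)=q(h,\cdot)$ for a single $q\in\mathcal Q_k$.*

**Proof of Lemma 9 and Proposition 2.**

*Step 1: polyhedral pieces.* We show by downward induction that there is a finite set $\mathcal H_k$ of rational hyperplanes, including those of the facets of $P_k$, such that $V_k$ is a rational quadratic on each closed full-dimensional cell in $P_k$. Let $\mathcal Q_k$ be the set of these quadratics. The case $k=N$ is trivial.

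Call a hyperplane vertical if it is parallel to the $k$th axis. Let $\mathcal A_k$ consist of the affine functions whose graphs are the nonvertical members of $\mathcal H_k$, or the sets $\{\partial_kq=0\}$ for $q\in\mathcal Q_k$ with $\partial_k^2q\ne0$.

For any $h\in P_{k-1}$, the segment between consecutive breakpoints in $C_k(h)$ lies in one closed cell of $P_k$. On it, $V_k(h,\cdot)$ equals a single $q(h,\cdot)$, and is constant or strictly monotone. So the smallest optimal move is a breakpoint. By convexity or concavity, it is the first one in $C_k(h)$ after which the mover's payoff stops improving.

Let $\mathcal H_{k-1}$ consist of the facet hyperplanes of $P_{k-1}$, the vertical members of $\mathcal H_k$, and the zero sets of the nonconstant affine functions among
$$\alpha(h)-\alpha'(h),\qquad \partial_kq\big(h,\tfrac12(\alpha(h)+\alpha'(h))\big)\qquad(\alpha,\alpha'\in\mathcal A_k,\ q\in\mathcal Q_k).$$
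On an open cell of $\mathcal H_{k-1}$, the order of the breakpoints, the quadratics between them, and their directions of monotonicity are all constant. So one $\alpha$ is optimal throughout the cell, and $V_{k-1}(h)=q(h,\alpha(h))$ there. Continuity extends this to the closed cell.

*Step 2: the quadratics have small height.* Let $h\in P_k$, and let $I$ index the constraints that are tight at the play given by Theorem 1. That play solves, for some $\lambda$, the linear system
$$x_{\le k}=h,\qquad A_Ix=b_I,\qquad \nabla_{>k}f(x)=(A_I^\top\lambda)_{>k}.$$
Any two solutions have the same objective value, since $f(x')-f(x)=\frac12(\nabla f(x)+\nabla f(x'))\cdot(x'-x)=0$. By Cramer's rule, there is an affine map $\xi_I$ of height $2^{\mathrm{poly}(L)}$ such that $\xi_I(h)$ is a solution whenever one exists. Hence $V_k(h)=f(\xi_I(h))$ for some $I$. An open cell is not covered by finitely many proper algebraic sets, so each member of $\mathcal Q_k$ is one of the polynomials $f\circ\xi_I$.

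*Step 3: the hyperplanes have small height.* Remove from $\mathcal H_k$ every hyperplane that is not a facet hyperplane and whose equation divides no nonzero difference of members of $\mathcal Q_k$. If two cells in $P_k$ are adjacent across a removed hyperplane, their quadratics agree on it, and so are equal. The description in Step 1 therefore remains valid.

Facets of $P_k$ have height $2^{\mathrm{poly}(L)}$, because they are spanned by projections of vertices of $P$. Every other remaining hyperplane gives a linear factor of a nonzero integer polynomial of degree at most two and height $2^{\mathrm{poly}(L)}$. By Gauss's lemma, the two factors can be taken to have integer coefficient vectors $u$ and $v$. The entries of $uv^\top+vu^\top$ are coefficients of the product, doubled on the diagonal, and $\|u\|\le\|u\|\|v\|\le\|uv^\top+vu^\top\|_F$. So the factor also has height $2^{\mathrm{poly}(L)}$.

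Defining $\mathcal A_k$ from the reduced arrangement proves the lemma. Appending a breakpoint to a history multiplies its height by at most $N\Lambda$. So the equilibrium made of smallest optimal moves has height at most $(N\Lambda)^N$. ∎

**Proof of Corollary 3.** By Proposition 2, each $V_t$ is $2^{\mathrm{poly}(L)}$-Lipschitz. Approximate evaluation of $V_t(h,\cdot)$ thus gives a weak membership oracle for its truncated epigraph or hypograph over the explicit full-dimensional polytope $C_t(h)$. For a convex body with known inner and outer balls, weak optimization reduces in polynomial time to weak membership (Grötschel et al., 1988, Section 4.3). Nesting this reduction a fixed number of times gives polynomially many bits of $V_0$. Continued fractions then recover $V_0$ exactly. ∎

## B Omitted Proofs (Section 4)

### B.1 Theorem 4: Membership

We use infinitesimals $\epsilon_1\gg\dots\gg\epsilon_N>0$. A **symbolic point** of length $k$ is a $k$-tuple of affine forms in $\epsilon_1,\dots,\epsilon_k$, of joint height at most $(N\Lambda)^k$. A **symbolic number** of level $k$ is a polynomial in $\epsilon_1,\dots,\epsilon_k$ of degree at most two and height at most $H$. We take $H=2^{\mathrm{poly}(L)}$ large enough that every polynomial of degree at most two and height at most $\Lambda$ maps symbolic points to symbolic numbers. We may assume that $\Lambda$ also bounds the heights of the facets.

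For a symbolic point $h\in P_{k-1}$, a **candidate** is an affine form $a$ in $\epsilon_1,\dots,\epsilon_{k-1}$ such that $(h,a)$ is a symbolic point in $P_k$. Every breakpoint in $C_k(h)$ is a candidate. For every candidate, $(h,a\pm\epsilon_k)$ are symbolic points too.

All these sets are finite. So we can give $\epsilon_1,\dots,\epsilon_N$ positive real values, in this order, each small enough that:

- (i) The sign of a difference of symbolic numbers of level $k$ is that of its first nonzero coefficient in increasing powers of $\epsilon_k$. In particular, distinct polynomials denote distinct reals.
- (ii) For every symbolic $h\in P_{k-1}$, each nonzero distance between a candidate and a breakpoint exceeds $\epsilon_k$.

The machine stores only the polynomials, and compares them by applying (i) recursively. It tests membership in $P_k$ by linear programming, after substituting $\epsilon_j=\delta^j$ for a small $\delta=2^{-\mathrm{poly}(L)}$. This substitution preserves the sign of every facet function. By (ii), a candidate $a$ is the left endpoint of $C_k(h)$ exactly when $(h,a-\epsilon_k)\notin P_k$, and similarly on the right.

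By Lemma 9, $V_k$ takes a symbolic value at every symbolic point of $P_k$. By (ii), one quadratic describes $V_k(h,\cdot)$ between $a$ and $a+\epsilon_k$, and likewise between $a-\epsilon_k$ and $a$. So, whenever the perturbed move is legal, we have the polynomial identity
$$V_k(h,a\pm\epsilon_k)\big|_{\epsilon_k=0}=V_k(h,a).\tag{2}$$

We now define a procedure $\mathrm{Val}_k(h,v)$ that decides whether $V_k(h)=v$. For $k=N$, it checks $f(h)=v$. Suppose the minimizer owns coordinate $k$; for the maximizer, reverse the inequalities between $v'$ and $v$. Set
$$\mathrm{Val}_{k-1}(h,v)=\bigvee_{\text{candidates }a}\big(\mathrm{Left}(a)\wedge\neg\,\mathrm{Right}(a)\big),$$
$$\mathrm{Left}(a)=\bigvee_{v'>v}\mathrm{Val}_k\big((h,a-\epsilon_k),v'\big),\qquad \mathrm{Right}(a)=\bigvee_{v'<v}\mathrm{Val}_k\big((h,a+\epsilon_k),v'\big).$$
Here $v'$ ranges over symbolic numbers of level $k$ with $v'|_{\epsilon_k=0}=v$. At the left endpoint we instead set $\mathrm{Left}(a)=\mathrm{Val}_k((h,a),v)$. At the right endpoint, $\mathrm{Right}(a)$ is false.

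Let $a^*$ be the smallest optimal move. The function $V_k(h,\cdot)$ is strictly decreasing up to $a^*$ and nondecreasing afterwards. Assuming that $\mathrm{Val}_k$ is correct, (2) and (ii) give
$$\mathrm{Left}(a)\iff V_k(h,a)=v\text{ and }a\le a^*,\qquad \mathrm{Right}(a)\iff V_k(h,a)=v\text{ and }a<a^*.$$
Hence $\mathrm{Val}_{k-1}$ is correct. It is also unambiguous:

- Only $a=a^*$ can make the outer disjunction true.
- At most one $v'$ makes an inner disjunction true.
- $\mathrm{Right}(a)$ implies $\mathrm{Left}(a)$, so the two conjuncts are never both false.

Negation exchanges existential and universal nodes, and preserves unambiguity. So does guessing $a$ or $v'$ bit by bit in a canonical encoding. Each branch does polynomial work and then makes at most one recursive call, so the tree has polynomial depth. The machine for Value is $\bigvee_{v>\theta}\mathrm{Val}_0(\emptyset,v)$. ∎

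Restricting the outermost candidate to $a\le\theta$, and letting $v$ be arbitrary, locates the first optimal coordinate in the same way. So polynomially many prUAP queries also find an equilibrium.

### B.2 Evaluating a Circuit in Two Moves

A **max-circuit** has inputs $u\in[-1,1]^p$. Each node is an input, the constant $1$, a rational multiple of a node, or the sum or maximum of two nodes. Minima and absolute values can be expressed with these.

**Lemma 10.** *Given a max-circuit with node values $\gamma(u)$ and a polynomial $q$ of degree at most two, one can construct in polynomial time a polytope $Z(u)$ and strictly convex quadratics $Q_1,Q_2$ such that*
$$\min_{z\in Z(u)}\ \max_{z'\in Z(u)}\ Q_1(z)-Q_2(z')=q(\gamma(u)).$$
*The constraints of $Z(u)$ are affine in $(u,z)$ and satisfy Slater's condition. If $q$ is affine, then $Q_1,Q_2$ may instead be taken affine. If moreover $q$ is the output of a formula whose multipliers are $\pm1$, all data can be taken to be polynomially bounded integers.*

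**Proof.** Write each node as a difference $\zeta^+-\zeta^-$. Inputs and the constant have $\zeta^-=0$. Sums are taken componentwise. Multiplication by $c$ scales both parts by $|c|$, and swaps them if $c<0$. The maximum of two nodes has
$$\zeta^+=\max\{\zeta_1^++\zeta_2^-,\ \zeta_2^++\zeta_1^-\},\qquad\zeta^-=\zeta_1^-+\zeta_2^-.$$
In the resulting vector $\zeta(u)$, each coordinate is the maximum of one or two affine forms in $u$ and the earlier coordinates. The coefficients of the earlier coordinates are nonnegative.

Let $Z(u)$ require that each $z_i$ be at least each of its forms, and that $|z_i|\le R$. Setting each $z_i$ in turn to one more than its largest form gives a Slater point. A bound $R$ of polynomial bit length strictly contains this point and $\zeta(u)$. For a formula with multipliers $\pm1$, the magnitudes of subformulas add, so $R$ is linear in its size. By induction, $\zeta(u)$ is the componentwise least element of $Z(u)$.

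Write $q(\gamma)=\tilde q(\zeta)$. Take $Q_2(z)=K\sum_i(z_i+2R)^2$ and $Q_1=Q_2+\tilde q$. For a large $K$ of polynomial bit length, both are strictly convex and increasing in every coordinate on the box. So both players choose $\zeta(u)$. If $q$ is affine, use $Q_2(z)=K\sum_iz_i$, where $K=2$ suffices in the last case. ∎

Appending these two moves implements the objective $q(\gamma(u))$. Both new decisions are convex, and strictly so in the quadratic version. In the reductions below, we therefore analyze only the earlier moves.

### B.3 Theorem 4: Hardness

An unambiguous alternating computation is a formula of polynomial depth, built from negations and from disjunctions with at most one true input. Substitute $\neg a=\mathrm{NOR}(a,0)$ and $a\vee b=\neg\,\mathrm{NOR}(a,b)$. Pad to uniform depth using $1=\mathrm{NOR}(0,0)$ and $0=\mathrm{NOR}(1,0)$. This yields the following prUAP-hard problem (compare Aida et al., 2004).

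A circuit assigns labels $\chi(s)\in\{0,1\}$ to the strings $s\in\{0,1\}^n$. Shorter strings have $\chi(s)=\mathrm{NOR}(\chi(s0),\chi(s1))$. We are promised that $\chi(s0)+\chi(s1)\le1$ for every shorter string $s$, and must compute $\chi(\emptyset)$.

The game has moves $u_1,\dots,u_n\in[-1,1]$, of which the minimizer owns the odd ones. Let $s_k=1$ if $u_k>0$, and $s_k=0$ otherwise. Define the **stakes** $\rho_0=1$ and $\rho_k=\min\{\rho_{k-1},|u_k|\}$.

A max-circuit computes $D=\rho_n\chi(s)$, as follows. Push the negations of the Boolean circuit to its inputs. Replace the literals by $\max\{\pm u_k,0\}$, and replace $\wedge,\vee$ by $\min,\max$. When $\rho_n>0$, true wires carry at least $\rho_n$ and false wires carry $0$. So $D$ is the minimum of $\rho_n$ and the output.

Let $K=2n$, and define
$$\psi_k(\rho)=2^kK\rho-(n-k)\rho^2,\qquad\kappa_k(\rho)=\psi_k(\rho)-\psi_{k-1}(\rho)=2^{k-1}K\rho+\rho^2.$$
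Each $\psi_k$ is nondecreasing on $[0,1]$. The objective is $F_0$, where
$$F_n=\psi_n(D),\qquad F_{k-1}=\psi_{k-1}(\rho_{k-1})+\kappa_k(|u_k|)-F_k.$$
This is a quadratic in the nodes of a max-circuit, so Lemma 10 implements it. Up to a function of $u_{<k}$, we have $F_0=(-1)^{k-1}F_{k-1}$. So the owner of move $k$ minimizes $F_{k-1}$.

We claim that optimal play after move $k$ gives $F_k=\psi_k(\rho_k)\chi(s_{\le k})$. This holds for $k=n$. Assume it for $k$, and write $\rho=\rho_{k-1}$. The owner of move $k$ minimizes
$$J(u_k)=\kappa_k(|u_k|)-\psi_k(\min\{\rho,|u_k|\})\,\chi(s_{\le k}).$$

If both children of $s_{<k}$ have label $0$, then $J(u)=\kappa_k(|u|)$ is strictly convex with minimum $0$. Hence $F_{k-1}=\psi_{k-1}(\rho)$, in agreement with $\chi(s_{<k})=1$.

Otherwise exactly one child has label $1$. By symmetry, suppose it is the child $s_k=1$. Then
$$J(u)=\begin{cases}\kappa_k(-u)&u\le0,\\-\psi_{k-1}(u)&0\le u\le\rho,\\ \kappa_k(u)-\psi_k(\rho)&u\ge\rho.\end{cases}$$
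Each piece is strictly convex. The first two have the same slope $-2^{k-1}K$ at $0$. At $\rho$, the slope passes from nonpositive to positive. So $J$ is strictly convex with minimum $-\psi_{k-1}(\rho)$. Hence $F_{k-1}=0$, in agreement with $\chi(s_{<k})=0$.

The game is therefore strictly convex-concave, with value $\psi_0(1)\chi(\emptyset)=n\chi(\emptyset)$. Its objective is $Q_1(z)-Q_2(z')$, which proves case 1.

For case 2, delete the quadratic terms from $\psi_k$ and $\kappa_k$. The same argument applies, without strictness.

For case 3, let $z$ range over its whole box. Follow it with a move of the opponent, who picks a multiplier in $[0,K']$ for each constraint and charges the multiplier times (form $-\,z_i$). Do the same for $z'$. Each of the two movers then minimizes $Q_i$ plus $K'$ times the total constraint violation, which is a convex function. The Slater point has slack at least one in these constraints, so the KKT multipliers are bounded by the oscillation of $Q_i$ on the box. Any larger $K'$ leaves the value unchanged. Finally, rescale all boxes to unit cubes. ∎

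### B.4 Proof of Theorem 5

Let $\varphi$ be a formula in negation normal form, on $n=k\ell$ variables, with at most one satisfying assignment. Split the variables into $k$ blocks. For $j=1,\dots,k$, the minimizer chooses $p_j$ and then $u_j$. Both are vectors indexed by the assignments $s\in\{0,1\}^\ell$ of block $j$, with $p_j\ge0$, $\sum_sp_{j,s}\le1$, and $u_j\in[0,1]^{2^\ell}$.

Define the margins $\mu_s(u)=\max\{0,u_s-\max_{s'\ne s}u_{s'}\}$, of which at most one is positive. In $\varphi$, replace each literal of block $j$ by the maximum of $\mu_s(u_j)$ over the $s$ that satisfy it, and replace $\wedge,\vee$ by $\min,\max$. Let $D$ be the minimum of the result and $\min_j\max_s\mu_s(u_j)$. If $\varphi$ is unsatisfiable, then $D=0$. If its satisfying assignment is $(s_1,\dots,s_k)$, then $D=\min_j\mu_{s_j}(u_j)$.

The objective is
$$\sum_{j}\big(\max_su_{j,s}-p_j\cdot u_j\big)-D.$$
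We keep the bilinear terms and implement the rest by Lemma 10. The game has $2k+2$ moves and unary size $\mathrm{poly}(2^\ell,|\varphi|)$.

If $D=0$, each summand is convex in $u_j$ and has minimum $0$ for every $p_j$. So the game is convex-concave with value $0$.

Otherwise, let $\rho_j=\min\{1,\mu_{s_1}(u_1),\dots,\mu_{s_j}(u_j)\}$. We claim that the value after $u_j$ is the sum of the first $j$ summands, minus $\rho_j$. This holds for $j=k$. Assume it for $j$, and write $s=s_j$, $p=p_j$, and $\rho=\rho_{j-1}$. The move $u=u_j$ minimizes
$$\max_{s'}u_{s'}-p\cdot u-\min\{\rho,\mu_s(u)\}=\max\Big\{\max_{s'}u_{s'}-\rho,\ \max_{s'\ne s}u_{s'}\Big\}-p\cdot u,$$
which is convex. Since $\max_{s'}u_{s'}-p\cdot u\ge(1-p_s)\mu_s(u)$, this function is at least $-p_s\rho$. Equality holds when $u$ is $\rho$ times the $s$th unit vector. The move $p$ therefore minimizes the linear function $-p_s\rho$, and obtains $-\rho$. This proves the claim, so the game is convex-concave with value $-1$.

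By Valiant and Vazirani (1986), adding random parity constraints to a satisfiable formula leaves exactly one satisfying assignment with probability $\Omega(1/n)$. An unsatisfiable formula stays unsatisfiable. Parities have formulas of polynomial size, so no variables are added. Taking $\ell=1$ proves Part 1.

For Part 2, fix $k$, so that $L\le2^{Cn/k}\mathrm{poly}(n)$ for an absolute constant $C$. For $T\in\{2k+2,2k+3\}$, an $O(L^{cT})$ algorithm would solve 3SAT in randomized time $(2^{O(n/k)}+2^{5cCn})\,\mathrm{poly}(n)$. For small $c$ and large $k$, this contradicts the ETH.

For Part 3, Arthur sends the games obtained from $O(n)$ independent trials, and Merlin certifies that each has value $0$. This is an Arthur–Merlin protocol for unsatisfiability. Hence $\mathrm{coNP}\subseteq\mathrm{AM}$, and the hierarchy collapses (Boppana et al., 1987). ∎

### B.5 Proof of Proposition 6

Take a quantified Boolean formula in $s_1,\dots,s_n$. Let $\chi(s_{\le k})$ be its truth value once the first $k$ variables are fixed. In round $k$, the maximizer (if $s_k$ is existential) or the minimizer (if it is universal) chooses $u_k\in[0,1]$. Chance then draws $s_k$. Set $\rho_0=1$ and
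$$v_k=\min\{u_k,\rho_{k-1}\},\qquad\rho_k=\min\{s_k,v_k\}+\min\{1-s_k,\rho_{k-1}-v_k\}.$$
The maximizer receives $\min\{\rho_n,\chi(s)\}$, and the mover of round $k$ pays the opponent a fine $u_k-v_k$. Lemma 10 implements this with an affine objective.

Suppose that, apart from past fines, the value after round $k$ is $2^{k-n}\rho_k\chi(s_{\le k})$. Just before the draw, it is then
$$2^{k-1-n}\big(v_k\,\chi(s_{<k}1)+(\rho_{k-1}-v_k)\,\chi(s_{<k}0)\big)\pm(u_k-v_k).$$
This is affine in $u_k$ on $[0,\rho_{k-1}]$, with slope in $[-\frac12,\frac12]$. Beyond that interval, it has slope $1$ against the mover. So the decision is convex, and its optimum is $2^{k-1-n}\rho_{k-1}\chi(s_{<k})$. By induction, $V_0=2^{-n}\chi(\emptyset)$. ∎

## C Omitted Proofs (Section 5)

**Proof of Lemma 7.** We use downward induction on $t$. Consider an extension of $h$ that is stationary in all later moves. By induction, it is optimal after move $t+1$, and the gradient of $f$ in $x_{t+1}$ equals that of $V_{t+1}$. Stationarity in move $t+1$ is therefore the optimality condition of a strictly convex problem, and characterizes its unique solution. Danskin's theorem gives the formula for $\nabla V_t$, and Berge's theorem gives its continuity. ∎

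### C.1 Theorem 8: Membership

We give a recursive procedure that takes $h\in[0,1]^{k-1}$ and returns either a violation or an extension of $h$ that is stationary after $k-1$. For $a\in[0,1]$, let $y(a)$ be the answer to the recursive call on $(h,a)$, and let $\gamma(a)=\varsigma_k\partial_kf(y(a))$. If $\gamma(0)\ge0$, return $y(0)$. If $\gamma(1)\le0$, return $y(1)$. Otherwise bisect, maintaining $a<a'$ with $\gamma(a)\le0\le\gamma(a')$.

Each stationary coordinate satisfies one of three linear conditions: $\partial_if=0$; or $x_i=0$ and $\varsigma_i\partial_if\ge0$; or $x_i=1$ and $\varsigma_i\partial_if\le0$. For each $i>k$, choose a condition that $y(a)$ satisfies. Let $Z$ be the polytope of plays extending $h$ that satisfy the chosen conditions and $\varsigma_k\partial_kf\le0$. Define $Z'$ likewise from $y(a')$, with $\varsigma_k\partial_kf\ge0$.

Let $D$ be a common denominator of $h$. By Cramer's rule, $\max_Zx_k$ and $\min_{Z'}x_k$ have denominators of the form $Dq$, with $q\le\Lambda=2^{\mathrm{poly}(L)}$. The first number is at least $a$, and the second is at most $a'$. Stop bisecting when $a'-a<1/(D\Lambda^2)$. Then $\max_Zx_k\ge\min_{Z'}x_k$. Since also $a<a'$, the ranges of $x_k$ on $Z$ and $Z'$ intersect.

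Compute a vertex of $\{(x,x')\in Z\times Z':x_k=x_k'\}$. If $x\ne x'$, this is a violation. Otherwise $\partial_kf(x)=0$, and we return $x$.

Queries at depth $k$ are dyadic with $O(k\log\Lambda)$ bits, so all queries and answers have polynomial length. Pad the procedure so that every invocation makes exactly $r$ calls, where $r$ is a polynomially bounded power of two.

Now build an instance of Line with times $(i_1,\dots,i_N)$ written in base $r$. A state lists, for each depth $k$, the $i_k$ answers received so far by the active invocation, in a canonical encoding. It is valid if, when the procedure is replayed, each answer extends its query and is stationary after it. The successor circuit runs the procedure until the next call on a complete play.

A break occurs only when the procedure finds a violation. A collision contains two different answers to the same query, which form a violation. A state valid at the last time yields the final answer. In a strictly convex-concave game, there are neither breaks nor collisions. ∎

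### C.2 Circuits as Quadratic Penalties

Consider a circuit with inputs $m$ in a unit cube and gates $z_i=\operatorname{clip}(a_i)$ for $i=1,\dots,M$, where $a_i$ is affine in $m$ and $z_{<i}$. Such circuits compute minima and maxima of bounded quantities, since $\max\{p,q\}=q+C\operatorname{clip}((p-q)/C)$ for large $C$. Let $o(m)$ be the exact values of the output gates. A gate is **locked** at $m$ if $a_i\notin(-\frac12,\frac32)$ in the exact evaluation.

Let $B\ge1$ bound the sum of the absolute coefficients of every $a_i$. Set $\Omega=4M^2B^{M+1}$ and $\omega_i=\Omega^{M+1-i}$. For $y$ in the unit cube, define
$$\Psi(m,z)=\max_{z'\in[0,1]^M}\sum_i\omega_i\Big(\tfrac12z_i^2-\tfrac12z_i'^2-(z_i-z_i')\,a_i(m,z)\Big),$$
$$\mathcal E(m,y)=\min_{z\in[0,1]^M}\ \Psi(m,z)+\tfrac12\|y-z_{\rm out}\|^2 .$$
Write $z_{\rm out}(m,y)$ for the output coordinates of the minimizer.

**Lemma 11.**

1. *$\Psi$ is $2$-strongly convex in $z$. The gradient of $\mathcal E$ is bounded and Lipschitz, with constants of polynomial bit length, and $\nabla_y\mathcal E=y-z_{\rm out}(m,y)$.*
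2. *At $y=o(m)$, we have $z_{\rm out}=y$ and $\nabla\mathcal E=0$.*
3. *If every path from an input coordinate to an output contains a gate locked at $m$, then the derivative of $\mathcal E(\cdot,y)$ in that coordinate vanishes at $m$.*
4. *Suppose a set $U$ of gates is locked, with the same values, at $m$ and $m'$, and meets every path to an output from a coordinate where $m$ and $m'$ differ. Then $\|z_{\rm out}(m,y)-z_{\rm out}(m',y')\|\le\frac12\|y-y'\|$.*

**Proof.** The function $\Psi$ is the sum of $\sum_i\omega_i(\frac12z_i^2-z_ia_i)$ and a convex function of $z$. Scale the Hessian of the former on both sides by $\operatorname{diag}(\omega)^{-1/2}$. The result has unit diagonal, and off-diagonal entries at most $B/\sqrt\Omega\le1/(2M)$ in absolute value. So the Hessian is at least $\frac12\operatorname{diag}(\omega)\succeq2I$.

The maximizer plays $z_i'=\operatorname{clip}(a_i)$. Define the residuals $r_i=z_i-\operatorname{clip}(a_i)$ at the minimizer. Danskin's theorem gives $\nabla_y\mathcal E=y-z_{\rm out}$ and $\nabla_m\mathcal E=-\sum_i\omega_ir_i\nabla_ma_i$. Strong convexity makes the minimizer Lipschitz in $(m,y)$, which proves Part 1. Part 2 holds because $\Psi\ge0$, with equality at the exact evaluation.

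The optimality conditions are
$$z_i=\operatorname{clip}(a_i-\lambda_i/\omega_i),\qquad\lambda_i=\mathbf 1[i\text{ is an output}](z_i-y_i)-\sum_{l>i}\omega_lr_l\frac{\partial a_l}{\partial z_i}.\tag{3}$$
Here $|\lambda_i|/\omega_i\le2B/\Omega$. By induction, both $a_i$ and $a_i-\lambda_i/\omega_i$ lie within $2iB^i/\Omega\le\frac12$ of the exact value of $a_i$. So a locked gate takes its exact value and has residual zero.

Given a set $U$ of locked gates, let $J$ be the set of gates that start a path to an output avoiding $U$. We show by downward induction that every gate outside $J$ has residual zero. Such a gate is either in $U$, or is not an output and feeds only gates outside $J$. In the latter case $\lambda_i=0$, so $r_i=0$. This proves Part 3.

In Part 4, it follows that the equations (3) for $i\in J$ are the optimality conditions of the problem that keeps only the terms of gates in $J$. Those gates read only $J$, $U$, and inputs on which $m$ and $m'$ agree. So this $2$-strongly convex problem is the same for $m$ and $m'$. Its minimizer is $\frac12$-Lipschitz in $y$, and every output lies in $J\cup U$. ∎

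### C.3 Theorem 8: Hardness

Take an instance of Line without breaks, with $d\ge2$. Extend its circuits to fractional inputs using $\min$, $\max$, and $1-t$.

The game has **registers** $m_1,\dots,m_d\in[0,1]^n$. The first should hold the midpoint of the line. While it does not, the later registers traverse the first half of the line and tell it where to go. Once it does, they traverse the second half. Near the switch they are turned off, and the first register finds its target by rounding itself. The same scheme is applied recursively.

Let $\operatorname{snap}(t)=\operatorname{clip}(3t-1)$. A snap gate is locked whenever its argument is within $\frac16$ of $\{0,1\}$. For $j=1,\dots,d$, let $\theta_j=2(d-j)+1$ and define
$$\begin{aligned}
&\bar m_j=\operatorname{snap}(m_j),\qquad \hat m_j=\operatorname{snap}(\bar m_j),\qquad \delta_j=\max_i\min\{\bar m_{ji},1-\bar m_{ji}\},\\
&\tau_j=(b_1,\dots,b_{j-1},1,0,\dots,0),\qquad c_j=(4d+1)\big(W(\hat m_j,\tau_j)-3\delta_j\big),\\
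&b_j=\operatorname{clip}(c_j-2d-\tfrac12),\qquad \Delta_j=|c_j-2d-1|,\\
&E_j=\min\{2d,\Delta_1,\dots,\Delta_{j-1}\},\qquad e_j=\operatorname{clip}(E_j-\theta_j).
\end{aligned}$$
Here $\tau_j$ is a time written in binary, $b_j$ records whether register $j$ is correct, $\Delta_j$ is its distance from switching, and $e_j$ turns it on. We use two facts repeatedly. If $\Delta_j\ge\frac12$, then $b_j$ is Boolean. If $b_{<j}$ is Boolean and $c_j>0$, then $\delta_j<\frac13$, so $\hat m_j$ is a state, and it is valid at time $\tau_j$.

Next we define the targets. Let $p_0=0^n$ and $p_l=\max\{\min\{b_l,\hat m_l\},\min\{1-b_l,p_{l-1}\}\}$, and set $\tilde s_d=S(p_{d-1},(b_1,\dots,b_{d-1},0))$. For $j<d$, set
$$\mu_j=\operatorname{clip}(E_d-\theta_j+1),\qquad \nu_j=\operatorname{snap}\big(\min\{\mu_j,S(\hat m_d,\tau_d)\}\big),$$
$$\tilde s_j=\max\big\{\min\{\operatorname{clip}(c_j),\hat m_j\},\ \min\{1-b_j,\nu_j\}\big\}.\tag{4}$$
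Finally, let $s_j=\operatorname{snap}(\tilde s_j)$ and $o_j=\operatorname{snap}(\min\{e_j,s_j\})$.

Compute each $o_j$ by its own circuit, following these formulas. In that circuit, registers feed only the gates $\bar m$. Paths from $m_{\ge j}$ to the outputs pass through the gates $s_j$, and paths from $m_{>j}$ pass through the gates $\nu_j$.

Say that $m$ is **settled after $k$** if $m_j=o_j(m)$ for all $j>k$. Whenever we consider one or two points $m$, we assume that their vectors $\hat m_j$, $\tilde s_j$, and $S(\hat m_d,\tau_d)$ contain no collision at any of their times $\tau_j$. This can be checked in polynomial time, and if it fails, we have solved the instance.

**Lemma 12.** *Let $m$ be settled after $k$.*

1. *If $k<d$ and $E_{k+1}\ge\theta_{k+1}+1$, then for every $j>k$, the register $m_j$ is a state valid at time $\tau_j$, $b_j=1$, and $E_j=E_{k+1}$.*
2. *If $k\ge1$ and $e_k>0$, then $\tilde s_k$ is a state valid at time $\tau_k$.*

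**Proof.** We use downward induction on $k$. For $k=d$, the condition $e_d>0$ makes $b_{<d}$ Boolean. Then $p_{d-1}$ is $\hat m_l$ for the last $l<d$ with $b_l=1$, or $0^n$ if there is none. In both cases it is valid at time $\tau_d-1$, so its successor is valid at time $\tau_d$.

Let $k<d$. In Part 1, $e_{k+1}=1$, so by induction $m_{k+1}=\tilde s_{k+1}$ is valid at time $\tau_{k+1}$. Hence $c_{k+1}=4d+1$, $b_{k+1}=1$, and $\Delta_{k+1}=2d$. The value of $E$ is unchanged, and the argument repeats for the later registers.

For Part 2, note that $b_{<k}$ is Boolean and that $\theta_k-1=\theta_{k+1}+1\ge2$. The first term of (4) is either zero or $\operatorname{clip}(c_k)$ times a state valid at $\tau_k$.

The second term is zero if $\mu_k=0$. If $\mu_k>0$, then $E_{k+1}\ge E_d>\theta_{k+1}+1$, so $b_k$ is Boolean and Part 1 applies. If $b_k=1$, the term is again zero. If $b_k=0$, then $\tau_d=\tau_k-1$, and the term is $\operatorname{snap}(\mu_k)$ times a state valid at $\tau_k$.

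Since there is no collision, the two terms are multiples of the same state. It remains to show that one multiplier equals $1$. If $c_k\ge1$, the first does. If $c_k<1$, then $b_k=0$ and $\Delta_k>2d$, so $E_{k+1}=E_k>\theta_k$. Part 1 gives $E_d=E_k$, and hence $\mu_k=1$. ∎

**The game.** Let $\mathcal E_j$ be the function of Appendix C.2 for the circuit of $o_j$, and let $F_j(m)=\mathcal E_j(m,m_j)$. Choose $\Lambda\ge1$, of polynomial bit length, that bounds $\|\nabla F_j\|$, the Lipschitz constant of $\nabla F_j$, and the sup-norm Lipschitz constants of all $e_j$ and $b_j$. Set
$$\Gamma=24nd\Lambda(3\Lambda)^d,\qquad F=\sum_j\Gamma^jF_j.$$
The minimizer chooses $m_1,\dots,m_d$ in turn, and then the variables $z$ of all the circuits. The maximizer then chooses all the variables $z'$. The objective is the weighted sum of the quadratics that define the $F_j$. By Lemma 11, the last two decisions are strictly convex and strictly concave, respectively, and their value is $F(m)$. We write $\nabla_k$ for the gradient in $m_k$.

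**Lemma 13.** *If $m$ is stationary for $F$ in the registers after $k$, then it is settled after $k$. If $m$ and $m'$ are two such points with $k\ge1$ and $m_{<k}=m'_{<k}$, then*
$$\big(\nabla_kF(m)-\nabla_kF(m')\big)\cdot(m_k-m_k')\ge\tfrac14\Gamma^k\|m_k-m_k'\|^2.\tag{5}$$

**Proof.** Suppose $m$ is settled after $k\ge1$. By Lemma 11(2), $\nabla F_j(m)=0$ for $j>k$. In circuit $k$, the gates $s_k$ are locked if $e_k>0$, by Lemma 12, and the outputs are locked if $e_k=0$. Lemma 11(3) therefore gives
$$\Gamma^{-k}\nabla_kF(m)=m_k-z^k_{\rm out}(m,m_k)+R_k(m),\qquad R_k=\sum_{j<k}\Gamma^{j-k}\nabla_kF_j.\tag{6}$$
Both the norm and the Lipschitz constant of $R_k$ are at most $2\Lambda/\Gamma$.

*Stationary points are settled.* Suppose $m$ is also stationary in register $k$, so that $\nabla_kF(m)\cdot(m_k-o_k)\le0$. Parts 2 and 4 of Lemma 11 give $\|z^k_{\rm out}(m,m_k)-o_k\|\le\frac12\|m_k-o_k\|$. Together with (6), this yields
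$$\|m_k-o_k\|\le2\|R_k(m)\|\le\tfrac16.$$
If $e_k=1$, then $o_k$ is Boolean, so the gates $\bar m_k$ are locked in every circuit. If $e_k<1$, then $E_d\le E_k<\theta_k+1\le\theta_j-1$ for every $j<k$, so $\mu_j=0$ and the gates $\nu_j$ are locked. In both cases $R_k(m)=0$, by Lemma 11(3). Hence $m_k=o_k$, and downward induction proves the first claim.

*Later registers move in a Lipschitz way.* Let $j>k$ and $\eta=\|m_{<j}-m'_{<j}\|_\infty$. By Lemma 12, $m_j=\operatorname{snap}(e_j)s_j$, where $s_j$ is valid at time $\tau_j$ unless $e_j=0$. The same holds for $m'$.

If $e_j$ or $e_j'$ is zero, or if $\tau_j=\tau_j'$, then $\|m_j-m_j'\|_\infty\le3|e_j-e_j'|\le3\Lambda\eta$. Otherwise some $b_l$ with $l<j$ differs by $1$ between the two points. Then $\Lambda\eta\ge1$, and the same bound holds. Iterating gives $\|m-m'\|\le\sqrt{nd}\,(3\Lambda)^d\|m_k-m_k'\|$, and hence
$$\|R_k(m)-R_k(m')\|\le\tfrac1{12}\|m_k-m_k'\|.$$

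*Monotonicity.* The two points share $e_k$ and $\tau_k$. Apply Lemma 11(4), taking $U$ to be the gates $s_k$ if $e_k>0$, and the outputs otherwise. It shows that the terms $z^k_{\rm out}$ in (6) differ by at most $\frac12\|m_k-m_k'\|$. This proves (5). ∎

**Completing the reduction.** A play that is stationary in every coordinate is settled after $0$, by Lemmas 7 and 13. Since $E_1=2d=\theta_1+1$, Lemma 12(1) shows that $m_d$ is valid at time $2^d-1$.

Given a violation $x,x'$, consider the first move in which the two plays differ. Each coordinate of this move is either equal in both plays or stationary in both, and all later moves are stationary. So, summing over the coordinates of this move,
$$\sum_i\varsigma_i\big(\partial_if(x)-\partial_if(x')\big)(x_i-x_i')\le0.$$
For the moves $z$ and $z'$, this contradicts strict convexity or concavity. For a register, it contradicts (5). Our standing assumption must therefore fail, so the violation exhibits a collision. This proves UEOPL-hardness.

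Finally, suppose the instance has no collisions. If all decisions after $m_k$ are strictly convex or concave, then Lemma 7 and (5) show that $\nabla_kV_k$ is strongly monotone in $m_k$. So the decision $m_k$ is strictly convex. By downward induction, the game is strictly convex-concave, and its equilibrium reveals the end of the line. ∎
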